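\documentclass{amsart}

\usepackage{amssymb,fullpage}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Bi-stochastic kernels with arbitrary reference sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Which reference sets can be used to build a bi-stochastic kernel without
changing the diffusion that the kernel defines? We settle this question for the
Gaussian kernel and data with a smooth positive density on a compact manifold,
with or without boundary. To a bandwidth $\eps$ and a reference measure we
attach a length $\delta$, computed from the kernel density estimate of the
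reference measure. As $\eps \to 0$, the diffusion converges to the heat flow of
the data if and only if $\delta \to 0$, and all eigenvalues of the resolvent are
approximated to within $\mathcal{O}(\delta^2)$. In particular, the reference
points need not be random or evenly distributed, and they may be arbitrarily
sparse relative to the bandwidth. With $m$ well spread points in dimension $d$
the error is of order $m^{-2/d}$, which is optimal. For random data we prove an
estimate that holds simultaneously for all reference sets, including those
selected from the data.
\end{abstract}
\maketitle

\section{Introduction} \label{intro}
\subsection{Introduction}

Diffusion maps \cite{CL} and related methods describe a data set through the
spectrum of a normalized kernel. When the data set is large, it is common to
compare each data point only with a small reference set, whose elements are also
called landmarks or anchors, e.g. \cite{CH,KHC,LHC,SW}. Given a data measure
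$\mu$, a reference measure $\nu$, and a positive kernel $k$, Marshall and
Coifman \cite{MC} consider the kernel
$$
\frac{\int k(x,r) k(y,r) \, d\nu(r)}{Z(x) Z(y)},
$$
where $Z$ is chosen to make this kernel bi-stochastic, meaning that its integral
against $\mu$ in either variable is $1$. They compute the infinitesimal
generator of the resulting diffusion when $\mu$ and $\nu$ both have positive
$C^3$ densities on a manifold.

The reference sets used in practice are far from this model. In the numerical
example of \cite{MC}, one hundred points are selected from the data by a pivoted
Gram--Schmidt procedure. Such a set depends on the data, is not a random sample
from a density, and is designed to have few points in each window of the kernel.
One would expect its fine structure to survive in the limit in the form of an
effective diffusion tensor. We show that for the Gaussian kernel this does not
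happen, and we determine exactly which reference measures produce the correct
diffusion. Section \ref{mainresults} treats a continuous data measure: Theorem
\ref{thm1} is an error estimate valid for every bandwidth and every reference
measure, and Theorem \ref{thm2} is the converse. Section \ref{discrete} treats
finitely many random data points and contains Theorem \ref{thm3}. The three
theorems are proved in Sections \ref{proofthm1}, \ref{proofthm2}, and
\ref{proofthm3}, and the results on eigenfunctions in Section \ref{proofprops}.

\section{Main Results} \label{mainresults}
\subsection{Arbitrary reference measure}

Let $X \subset \mathbb{R}^D$ be a compact connected smooth submanifold of
dimension $d \ge 1$, possibly with smooth boundary, and let $d\mu = q \, dx$ be
a probability measure on $X$ with a smooth positive density. Let
$$
L f = -\frac{1}{q} \dv (q \nabla f)
$$
with Neumann boundary conditions, and denote its eigenvalues and orthonormal
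eigenfunctions in $L^2(\mu)$ by $0 = \lambda_0 < \lambda_1 \le \cdots$ and
$\varphi_0, \varphi_1, \ldots$. When $q$ is constant, $L$ is the
Laplace--Beltrami operator $\Delta = -\dv \nabla$. We write $A \lesssim B$ if $A
\le K B$ for a constant $K$ depending only on $X$ and $q$, and $A \asymp B$ if
$A \lesssim B \lesssim A$. Any further dependence is shown by a subscript. No
constant depends on the bandwidth or on the reference measure.

A reference measure is any finite nonzero positive Borel measure $\nu$ on $X$.
For $\eps > 0$ set
$$
k_\eps(x,y) = e^{-|x-y|^2/(2\eps)} \quad \text{and} \quad
c_\eps(x,y) = \frac{\int_X k_\eps(x,r) k_\eps(y,r) \, d\nu(r)}{Z(x) Z(y)},
$$
where the positive function $Z$ makes $c_\eps$ bi-stochastic with respect to
$\mu$, see Section \ref{existence}. (The weight functions $w$ and $v$ of
\cite{MC} have been absorbed into $\mu$ and $\nu$.) Define operators on
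$L^2(\mu)$ by
$$
C_\eps f(x) = \int_X c_\eps(x,y) f(y) \, d\mu(y) \quad \text{and} \quad
L_\eps = \frac{I - C_\eps}{\eps}.
$$
The operator $C_\eps$ is compact and positive semi-definite. Let $1 = \kappa_0
\ge \kappa_1 \ge \cdots$ be its positive eigenvalues, followed by zeros if there
are finitely many, and put $\lambda_k^\eps = (1-\kappa_k)/\eps$. Finally, define
the \emph{resolution} $\delta = \delta(\eps,\nu) > 0$ by
$$
\delta^2 = \eps \left( 1 + \log \frac{\max_X p_\eps}{\min_X p_\eps} \right),
\quad \text{where} \quad p_\eps(x) = \int_X k_\eps(x,r) \, d\nu(r).
$$

\begin{theorem} \label{thm1}
For every $\eps > 0$ and every reference measure $\nu$,
\begin{equation} \label{main}
\sup_{k \ge 0} \left| \frac{1}{1+\lambda_k^\eps} - \frac{1}{1+\lambda_k} \right|
\lesssim \delta^2.
\end{equation}
Moreover, in the operator norm on $L^2(\mu)$, and for every $t > 0$,
$$
\| (I+L_\eps)^{-1} - (I+L)^{-1} \| \lesssim \delta \quad \text{and} \quad
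\| C_\eps^{t/\eps} - e^{-tL} \| \lesssim_t \delta .
$$
\end{theorem}

\noindent In particular, $|\lambda_k^\eps - \lambda_k| \lesssim \delta^2
(1+\lambda_k)^2$ whenever $\delta^2(1+\lambda_k)$ is below a fixed constant. Note
that $\delta$ can be small even though $p_\eps$ oscillates by a factor that is
nearly exponential in $1/\eps$. For example, let $\nu$ be the counting measure
of a finite set $R \subset X$. Let $h = \max_{x \in X} \dist(x,R)$ be its
covering radius, and let $N$ be the largest number of points of $R$ in a ball of
radius $\sqrt{\eps}$.

\begin{corollary} \label{cor1}
For every finite reference set and every $\eps > 0$,
$$
h^2 + \eps \lesssim \delta^2 \lesssim h^2 + \eps (1 + \log N).
$$
If $R$ is a maximal $\ell$-separated subset of $X$ with $m$ points, $\ell \le
1$, then for every $0 < \eps \le \ell^2$ the left hand side of \eqref{main} is
$\lesssim m^{-2/d}$. For every bandwidth and every reference measure supported
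on $m$ points, it is $\gtrsim m^{-2/d}$.
\end{corollary}

\noindent No lower bound on $\eps$ in terms of $h$ is required. By Weyl's law,
$m$ well spread reference points give $\lambda_k$ with relative error
$\mathcal{O}((k/m)^{2/d})$ for all $k$ up to a fixed multiple of $m$.

\subsection{A necessary and sufficient condition}

The resolution also detects every case in which convergence fails.

\begin{theorem} \label{thm2}
Let $\eps_j \to 0$, let $\nu_j$ be any reference measures, and let $C_j$ be the
corresponding operators. The following are equivalent:
\begin{enumerate}
\item[(i)] $\delta(\eps_j,\nu_j) \to 0$;
\item[(ii)] $C_j^{t/\eps_j} \to e^{-tL}$ in operator norm for every $t > 0$;
\item[(iii)] for some $t > 0$, $C_j^{t/\eps_j} f \to e^{-tL} f$ in $L^2(\mu)$ for
every $f \in L^2(\mu)$.
\end{enumerate}
\end{theorem}

\noindent For a reference measure that does not vary with the bandwidth, the
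condition takes a simple form.

\begin{corollary} \label{cor2}
Fix $\nu$ and $t > 0$. Then $C_\eps^{t/\eps} \to e^{-tL}$ as $\eps \to 0$,
strongly or in norm, if and only if the support of $\nu$ is $X$.
\end{corollary}

\noindent Thus $\nu$ may be singular, or even purely atomic.

\subsection{Connection to landmark diffusion and anchor graphs} \label{related}

Our starting point is a cancellation in the generator of \cite[Theorem 2]{MC}.
If $\nu$ has density $p$, that generator is a multiple of the sum of two terms
$$
\frac{\Delta(fa)}{a} - \frac{\Delta a}{a} f = \Delta f - 2 \nabla \log a \cdot
\nabla f, \quad \text{with} \quad a = (q/p)^{1/2} \quad \text{and} \quad a =
(qp)^{1/2}.
$$
The sum is $2Lf$, whatever $p$ may be. Theorems \ref{thm1} and \ref{thm2}
identify the full extent of this cancellation. The Taylor expansions of
\cite{MC} are not available here, since $Z$ can vary by many orders of magnitude
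within one window of the kernel. We use instead an exact identity for the
Gaussian, see \eqref{curve}, and for this reason we do not treat the more general
kernels of \cite{MC}.

The closest quantitative results known to us are those of Shen and Wu \cite{SW},
who normalize the same kernel to be row stochastic and prove spectral convergence
on closed manifolds. Their $m$ landmarks are drawn from a $C^4$ positive density,
independently of the $n$ data points. This density appears in the limit, and
their pointwise estimate requires $m \eps^{d+1} \gg \log n$. Yeh, Wu, Wu, and
Tsui \cite{YWWT} remove the landmark density by a two stage normalization, again
for landmarks sampled from a density. Burago, Ivanov, and Kurylev \cite{BIK}
treat graph Laplacians on deterministic nets, but need the net to be much finer
than the range of the kernel. Rates for bi-stochastic kernels without a reference
set were obtained by Wormell and Reich \cite{WR} and Cheng and Landa \cite{ChL}.

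Our results include a construction that needs no iteration, in the spirit of
Coifman and Hirn \cite{CH}. Given a finite nonzero measure $\sigma$ on $X$, set
\begin{equation} \label{anchor}
Z(x) = \int_X k_\eps(x,r) \, d\sigma(r), \qquad
u(r) = \int_X \frac{k_\eps(y,r)}{Z(y)} \, d\mu(y), \qquad d\nu = \frac{d\sigma}{u}.
\end{equation}
Then $c_\eps$ is bi-stochastic, and we call it the \emph{anchor kernel} of
$\sigma$. For a counting measure $\sigma$ it is the anchor graph of Liu, He, and
Chang \cite{LHC}, with Gaussian weights and without truncation to the nearest
anchors. By Lemma \ref{lem2}, $\delta(\eps,\sigma) \asymp \delta(\eps,\nu)$ for
$\eps \le 1$, so our results apply to anchor kernels with $\delta =
\delta(\eps,\sigma)$.

Informally, if a finite set of anchors is held fixed and $\eps \to 0$, the
normalized Gaussians become indicator functions of Voronoi cells, and $L_\eps$
turns into a finite volume Laplacian. A similar limit of Gaussian weights is
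studied by Arroyo and Ortiz \cite{AO}. We do not use this limit, but Lemma
\ref{lem3} adapts the translation estimate of finite volume theory \cite{EGH},
and Proposition \ref{green} is a duality argument of Aubin--Nitsche type, compare
\cite{DN}.

\subsection{Eigenfunctions and their gradients} \label{eigen}

For any reference measure define $u$ from $Z$ as in \eqref{anchor}. Then $d\rho =
u^2 d\nu$ is a probability measure. If $\varphi_k^\eps$ is a unit eigenfunction
of $C_\eps$ with eigenvalue $\kappa_k > 0$, its counterpart on the reference set
is
$$
g_k(r) = \frac{1}{\kappa_k^{1/2} u(r)} \int_X \frac{k_\eps(y,r)}{Z(y)}
\varphi_k^\eps(y) \, d\mu(y).
$$
Let $\pi_x$ be the probability measure $k_\eps(x,r) u(r) \, d\nu(r)/Z(x)$, and let
$G_x$ be the symmetric operator on the tangent space $T_xX$ for which $\eps \, v
\cdot G_x v$ is the variance of $r \mapsto v \cdot r$ under $\pi_x$.

\begin{proposition} \label{prop1}
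Suppose that $\lambda_k$ is simple and that $\delta$ is sufficiently small,
depending on $X$, $q$, and $k$. Then, for a suitable choice of sign,
$$
\| g_k - \varphi_k \|_{L^2(\rho)} \lesssim_k \delta^2, \qquad
\| \varphi_k^\eps - \varphi_k \|_{L^2(\mu)} \lesssim_k \delta, \qquad
\| \nabla \varphi_k^\eps - G \nabla \varphi_k \|_{L^1(\mu)} \lesssim_k \delta.
$$
\end{proposition}

\noindent The Nystr\"om formula of \cite[Proposition 2]{MC} computes $\nabla
\varphi_k^\eps$, and therefore estimates $G \nabla \varphi_k$. For a sparse
reference set this can be very different from $\nabla \varphi_k$: for the anchor
kernel of a fixed finite set, $G_x \to 0$ as $\eps \to 0$ whenever $x$ has a
unique nearest anchor.

\section{The discrete setting} \label{discrete}
\subsection{Construction}

Let $x_1,\ldots,x_n$ be independent samples from $\mu$, where $n \ge 2$, and let
$\mu_n$ be their empirical measure. We repeat the constructions of Section
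\ref{mainresults} with $\mu_n$ in place of $\mu$, and denote the results by
$\hat\lambda_k$, $\hat\varphi_k$, $\hat g_k$, and $\rho_n$. For $\nu =
\sum_{j=1}^m \nu_j \delta_{r_j}$ the computation is as follows.

\subsection*{Step 1: The kernel} Form the $n \times m$ matrix $\mathbf{K}(i,j) =
k_\eps(x_i,r_j)$ and $\mathbf{V} = \diag(\nu_1,\ldots,\nu_m)$.

\subsection*{Step 2: Normalization} Use Sinkhorn iteration to find the positive
diagonal matrix $\mathbf{Z}$ for which $n^{-1} \mathbf{Z}^{-1} \mathbf{K}
\mathbf{V} \mathbf{K}^\top \mathbf{Z}^{-1}$ has unit row sums. For the anchor
kernel, take instead $\mathbf{Z} = \diag(\mathbf{K} \mathbf{1})$ and
$\mathbf{V}^{-1} = \diag(n^{-1} \mathbf{K}^\top \mathbf{Z}^{-1} \mathbf{1})$.

\subsection*{Step 3: Diagonalization} The squared singular values of $n^{-1/2}
\mathbf{Z}^{-1} \mathbf{K} \mathbf{V}^{1/2}$ are the numbers $1 - \eps
\hat\lambda_k$. After diagonal rescaling, the left and right singular vectors are
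$\hat\varphi_k$ and $\hat g_k$.

\subsection{Reference sets that depend on the data}

The sampling error is measured by
$$
\eta = \left( \frac{\log n}{n} \right)^{1/2}
\left( \frac{\delta}{\eps} \right)^{d/2}.
$$

\begin{theorem} \label{thm3}
There is a constant $c > 0$, depending only on $X$ and $q$, such that the
following holds with probability at least $1 - n^{-2}$. Simultaneously for all
$\eps > 0$ and all reference measures with $\eta \le c$,
$$
\left| \frac{1}{1+\hat\lambda_k} - \frac{1}{1+\lambda_k} \right| \lesssim
\delta^2 + \frac{\eta}{1+\lambda_k} \quad \text{for} \quad 0 \le k < n.
$$
\end{theorem}

\noindent Since one event serves for all $\eps$ and $\nu$, both may be chosen by
any procedure after the data has been seen.

\begin{proposition} \label{prop2}
Suppose that $\lambda_k$ is simple and that $\delta + \eta$ is sufficiently
small, depending on $X$, $q$, and $k$. On the event of Theorem \ref{thm3}, for a
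suitable choice of sign,
$$
\| \hat g_k - \varphi_k \|_{L^2(\rho_n)} \lesssim_k \delta^2 + \eta \quad
\text{and} \quad \| \hat\varphi_k - \varphi_k \|_{L^2(\mu_n)} \lesssim_k \delta +
\eta.
$$
Suppose in addition that the kernel is the anchor kernel of $\sigma$, where
$\sigma$ and $\eps$ are fixed before sampling and $\delta = \delta(\eps,\sigma)$.
Then for every $t \ge 1$, with probability at least $1 - n^{-2} - t^{-2}$,
$$
|\hat\lambda_k - \lambda_k| \lesssim_k \delta^2 + \eta^2 + \frac{t
\delta}{\sqrt{n \eps}}.
$$
\end{proposition}

\noindent For example, take a maximal $\sqrt{\eps}$-separated subset of the data
as the reference set, and suppose that $n \eps^{d/2}/\log n$ is large. Then every
ball of radius $\sqrt{\eps}$ contains a data point (Section \ref{proofthm3}), so
$m \asymp \eps^{-d/2}$ and $\delta^2 \asymp \eps$. The errors in $\hat\lambda_k$
and $\hat g_k$ are at most of order
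$$
m^{-2/d} + \left( \frac{m \log n}{n} \right)^{1/2},
$$
which is $(\log n/n)^{2/(d+4)}$ for $m \asymp (n/\log n)^{d/(d+4)}$. This is the
eigenvalue rate proved by Cheng and Wu \cite{CW} for the full $n \times n$
Gaussian kernel matrix on a closed manifold. If $m \asymp (n/\log n)^{d/(d+2)}$
anchors are selected in the same way from an independent sample, the eigenvalue
error of the anchor kernel improves to order $(\log n/n)^{2/(d+2)} + n^{-1/2}$ in
probability.

\section{Proof of Theorem \ref{thm1}} \label{proofthm1}

\subsection{Notation} \label{notation}

Let $B(x,\ell) = \{ y \in X : |y-x| < \ell \}$, and let $\Pi_x$ be the orthogonal
projection of $\mathbb{R}^D$ onto $T_xX$. Gradients on $X$ are regarded as
vectors in $\mathbb{R}^D$, and $\nabla^i$ is the $i$-th covariant derivative.
Unmarked norms and inner products of functions are those of $L^2(\mu)$. The
constants $K$ and $c$ depend only on $X$ and $q$ and may change from line to
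line. We use three elementary facts.

First, $\mu(B(x,\ell)) \asymp \ell^d$ for $\ell \le 1$, and any $r,s \in X$ are
joined by a path in $X$ of length $\lesssim |r-s|$. Since $x \mapsto \Pi_x$ is
Lipschitz, integration along this path gives
\begin{equation} \label{normal}
|(I - \Pi_x)(r-s)| \lesssim |r-s| \, (|r-x| + |s-x|) \quad \text{for} \quad x,r,s
\in X.
\end{equation}

Second, for each $z \in X$ and each small $\ell$ there are a closed cube $U
\subset \mathbb{R}^d$ of side $\asymp \ell$ and an embedding $\Phi : U \to X$ with
$B(z,\ell) \subset \Phi(U) \subset B(z,K\ell)$. The bi-Lipschitz constant of
$\Phi$ and its derivatives of each order are uniformly bounded. Indeed, restrict a
fixed finite atlas, sliding the cube into the half space near the boundary. We
call $\Phi$ a \emph{patch} for $B(z,\ell)$.

Third, tiling $\mathbb{R}^D$ by cubes of diameter $\sqrt{\eps}/2$ shows that for
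every measure $\sigma$ on $X$ and every $z \in \mathbb{R}^D$,
\begin{equation} \label{sum}
\int_X e^{-|r-z|^2/(8\eps)} \, d\sigma(r) \lesssim \sup_{y \in X}
\sigma(B(y,\sqrt{\eps})).
\end{equation}

Given a finite nonzero measure $\sigma$ on $X$, define
$$
Z(x) = \int_X k_\eps(x,r) \, d\sigma(r), \qquad
d\pi_x(r) = \frac{k_\eps(x,r)}{Z(x)} \, d\sigma(r), \qquad
\psi = \eps \log \frac{Z}{\max_X Z}.
$$
From now on $\delta$ denotes $\delta(\eps,\sigma)$, so that $\delta^2 = \eps +
\max_X |\psi|$. The symbols $\E_x$, $\Var_x$, and $\Cov_x$ refer to independent
points $r,s$ with law $\pi_x$. Set
$$
\bar r(x) = \E_x r, \qquad v \cdot G_x v = \frac{\Var_x (v \cdot r)}{\eps},
\qquad \Gamma g(x) = \frac{\Var_x g}{\eps}, \qquad \tau(x) = 1 +
\frac{\E_x|r-s|^2}{\eps}.
$$
Differentiation under the integral gives, for $v \in T_xX$ and $g \in
L^2(\sigma)$,
\begin{equation} \label{grad}
\partial_v \psi = v \cdot (\bar r - x) \quad \text{and} \quad
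\partial_v (\E_x g) = \eps^{-1} \Cov_x(v \cdot r, g).
\end{equation}
These are the usual formulas for an exponential family, and the second is the
gradient formula of \cite{MC}. Consequently, along any smooth curve $\gamma$ in
$X$,
\begin{equation} \label{curve}
(\psi \circ \gamma)'' = \gamma' \cdot G_\gamma \gamma' - |\gamma'|^2 + \gamma''
\cdot (\bar r(\gamma) - \gamma).
\end{equation}
Thus, although $G$ may be degenerate at some points and very large at others, $G
- I$ is, up to curvature, the Hessian of a function of size $\delta^2$.

\subsection{Existence and factorization of the bi-stochastic kernel}
\label{existence}

A continuous, strictly positive, symmetric kernel on a compact space with a
finite measure can be made bi-stochastic by dividing it by $Z(x)Z(y)$, for a
positive continuous function $Z$; see \cite{KS} and \cite[Theorem 5.1]{BLN}.
Apply this to the numerator of $c_\eps$, define $u$ as in \eqref{anchor}, and set
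$d\sigma = u \, d\nu$. Bi-stochasticity says precisely that $Z(x) = \int
k_\eps(x,r) \, d\sigma(r)$. Hence every bi-stochastic reference kernel is the
anchor kernel of some $\sigma$. We have $\rho = \int \pi_x \, d\mu(x)$, so
$$
P : L^2(\rho) \to L^2(\mu), \qquad P g(x) = \E_x g,
$$
is a compact contraction. Its adjoint is $P^* f(r) = u(r)^{-1} \int k_\eps(y,r)
Z(y)^{-1} f(y) \, d\mu(y)$, and therefore $C_\eps = P P^*$. We will work on the
reference set, with the operator $A = I + \eps^{-1}(I - P^*P)$ and its form
$$
a(g,g') = \langle A g, g' \rangle_\rho = \langle g, g' \rangle_\rho +
\frac{1}{\eps} \int_X \Cov_x(g,g') \, d\mu(x), \qquad \|g\|_a^2 = a(g,g).
$$
The same construction applies to $\mu_n$, with $Z$ extended from the data to $X$
by $Z(x) = \int k_\eps(x,r) \, d\sigma(r)$.

\subsection{Useful Lemmas}

\begin{lemma} \label{lem1}
Let $\omega = 1 + \delta^{-2}(|r-x|^2 + |s-x|^2)$. For all $x \in X$ and all
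integers $j \ge 1$,
$$
\E_x |r-x|^2 \lesssim \eps - \psi(x), \qquad \E_x \omega^j \lesssim_j 1, \qquad
\E_x |r-s|^2 \omega^j \lesssim_j \eps \tau(x).
$$
\end{lemma}

\begin{proof}
Multiplying $\sigma$ by a constant, we may assume that $\max_X Z = 1$. Then
$\sigma(B(y,\sqrt{\eps})) \le e^{1/2} Z(y) \le e^{1/2}$ for all $y \in X$, so
\eqref{sum} gives
$$
\E_x e^{|r-x|^2/(4\eps)} \lesssim Z(x)^{-1} = e^{-\psi(x)/\eps} \le
e^{\delta^2/\eps}.
$$
The first estimate follows from Jensen's inequality. Moreover, $\xi(r) =
(|r-x|^2 - 4\delta^2)_+/(4\eps)$ satisfies $\E_x e^{\xi} \lesssim 1$. Hence $\zeta
= 4\xi(r) + 4\xi(s)$ has bounded moments of every order, and $\omega \le 9 + (\eps
/\delta^2) \zeta$. As $\eps \le \delta^2$, this proves the second estimate, and
shows that $\omega^j \lesssim_j 1 + (\eps/\delta^2) \zeta^j$. Since $|r-s|^2 \le 2
\delta^2 \omega$,
$$
\E_x |r-s|^2 \omega^j \lesssim_j \E_x |r-s|^2 + \eps \, \E_x (9+\zeta) \zeta^j
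\lesssim_j \eps \tau(x). \qedhere
$$
\end{proof}

\noindent The next Lemma is all that we need to know about the Sinkhorn
normalization.

\begin{lemma} \label{lem2}
Let $\mu'$ be a probability measure on $X$ such that $\mu'(B(x,\sqrt{\eps}))
\asymp \eps^{d/2}$ for all $x \in X$. If $\sigma$ and $\nu$ are related by
\eqref{anchor} with $\mu'$ in place of $\mu$, then $\delta(\eps,\sigma) \asymp
\delta(\eps,\nu)$.
\end{lemma}

\begin{proof}
Write $\delta_\nu = \delta(\eps,\nu)$. By \eqref{sum}, $\int k_\eps(y,r) \,
d\mu'(y) \asymp \eps^{d/2}$, so
\begin{equation} \label{ubound}
\eps^{d/2} / \max Z \lesssim u \lesssim \eps^{d/2} / \min Z.
\end{equation}
Since $d\nu = d\sigma/u$, we obtain $\max p_\eps / \min p_\eps \lesssim (\max Z /
\min Z)^2$, and hence $\delta_\nu \lesssim \delta$.

Conversely, \eqref{grad} and Lemma \ref{lem1} give $|\nabla \log Z| \lesssim
\delta/\eps$, so $Z(y) \le Z(x) e^{K \delta |x-y|/\eps}$. Restricting the integral
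defining $u(r)$ to $B(r,\sqrt{\eps})$ yields
$$
u(r) \gtrsim \eps^{d/2} Z(x)^{-1} e^{-K \delta (|x-r| + \sqrt{\eps})/\eps} \quad
\text{for all} \quad x,r \in X.
$$
Integrate against $k_\eps(x,r) \, d\nu(r)$. By Lemma \ref{lem1} applied to $\nu$,
the mean of $|x-r|$ under $k_\eps(x,r) \, d\nu(r)/p_\eps(x)$ is $\lesssim
\delta_\nu$. Thus Jensen's inequality gives
$$
Z(x)^2 \gtrsim \eps^{d/2} p_\eps(x) e^{-K \delta \delta_\nu/\eps}.
$$
On the other hand, $\max Z \cdot \min Z \lesssim \eps^{d/2} \max p_\eps$ by
\eqref{ubound}. Dividing by the lower bound for $(\min Z)^2$ and taking logarithms
gives $\delta^2 \lesssim \delta_\nu^2 + \delta \delta_\nu$, so $\delta \lesssim
\delta_\nu$.
\end{proof}

\noindent Theorem \ref{thm1} is trivial when the resolution is bounded below. By
Lemma \ref{lem2}, it therefore suffices to prove it for an arbitrary $\sigma$ with
$\delta = \delta(\eps,\sigma)$ smaller than a constant depending on $X$ and $q$.
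We assume this until the end of the proof. Let $E$ be the span of the $\varphi_k$
with $1 + \lambda_k \le \delta^{-2}$, let $Q$ be the orthogonal projection onto
$E$, and let $\|f\|_{(j)} = \|(I+L)^{j/2} f\|$. By elliptic regularity for the
Neumann problem and the definition of $E$,
\begin{equation} \label{bernstein}
\|f\|_{H^{j+l}} \lesssim_{j,l} \|f\|_{(j+l)} \le \delta^{-l} \|f\|_{(j)} \quad
\text{for} \quad f \in E.
\end{equation}

\begin{lemma} \label{lem3}
For every $z \in X$ we have $\int_{B(z,\delta)} \tau \, d\mu \lesssim \delta^d$.
For every $g \in L^2(\rho)$,
$$
\|Pg - QPg\| \lesssim \delta \|g\|_a \quad \text{and} \quad \|QPg\|_{(1)} \lesssim
\|g\|_a.
$$
\end{lemma}

\begin{proof}
Let $\Phi : U \to X$ be a patch for $B(z,\delta)$, and let $\gamma$ be the image
of a unit speed segment in $U$. Then $|\gamma'| + |\gamma''| \lesssim 1$, the
segment has length $\lesssim \delta$, and $|(\psi \circ \gamma)'| \lesssim |\bar
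r(\gamma) - \gamma| \lesssim \delta$. Integrating \eqref{curve} gives
\begin{equation} \label{line}
\int \gamma' \cdot G_\gamma \gamma' \, dt \lesssim \delta.
\end{equation}
Integrate \eqref{line} over the segments parallel to each coordinate axis. Since
the vectors $\partial_i \Phi$ form a uniformly nondegenerate basis of the tangent
space, we obtain
$$
\int_{\Phi(U)} \eps^{-1} \E_x |\Pi_x(r-s)|^2 \, d\mu(x) \lesssim \delta^d.
$$
By \eqref{normal} and Lemma \ref{lem1}, $\tau \le 1 + \eps^{-1} \E_x
|\Pi_x(r-s)|^2 + K \delta^2 \tau$. The last term can be absorbed because $\delta$
is small, and the first claim follows.

Next, \eqref{grad} gives $|(Pg \circ \gamma)'|^2 \le (\gamma' \cdot G_\gamma
\gamma') \, \Gamma g(\gamma)$. By the Cauchy--Schwarz inequality and \eqref{line},
for $y,y' \in U$,
$$
|Pg(\Phi(y)) - Pg(\Phi(y'))|^2 \lesssim \delta^2 \int_0^1 \Gamma g
\big(\Phi((1-t)y + ty')\big) \, dt.
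$$
Integrate over $y$ and $y'$, changing variables in $y$ when $t \le 1/2$ and in
$y'$ when $t > 1/2$. If $F_z$ is the mean of $Pg$ on $B(z,\delta)$, the result
implies
$$
\int_{B(z,\delta)} |Pg - F_z|^2 \, d\mu \lesssim \delta^2 \int_{B(z,K\delta)}
\Gamma g \, d\mu.
$$
Let $z$ range over a maximal $\delta/2$-separated set, and take a smooth partition
of unity $\chi_z$ subordinate to the balls $B(z,\delta)$ with $|\nabla \chi_z|
\lesssim \delta^{-1}$. For $F = \sum F_z \chi_z$ we have $F - Pg = \sum (F_z - Pg)
\chi_z$ and $\nabla F = \sum (F_z - Pg) \nabla \chi_z$. Since the enlarged balls
have bounded overlap, $\|F - Pg\| \lesssim \delta \|g\|_a$ and $\|F\|_{(1)}
\lesssim \|g\|_a$. To finish, use $\|F - QF\| \le \delta \|F\|_{(1)}$ and $\|Q(Pg -
F)\|_{(1)} \le \delta^{-1} \|Pg - F\|$.
\end{proof}

\noindent For a smooth function $f$, write $R_x(r) = f(r) - f(x) - \nabla f(x)
\cdot (r-x)$ for its Taylor remainder.

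\begin{lemma} \label{lem4}
For $f \in E$,
$$
\int_X \E_x |f(r) - f(x)|^2 \, d\mu \lesssim \delta^2 \|f\|_{(1)}^2, \qquad
\int_X \E_x R_x^2 \, d\mu \lesssim \delta^4 \|f\|_{(2)}^2, \qquad
\int_X \frac{\Var_x R_x}{\eps} \, d\mu \lesssim \delta^2 \|f\|_{(2)}^2.
$$
\end{lemma}

\begin{proof}
For $j = 1,2$ consider the maximal function of Peetre type \cite{Pe}
$$
M_j(x) = \sup_{y \in X} \, (1 + |x-y|/\delta)^{-d} \sum_{i \le j} |\nabla^i f(y)|,
\quad \text{and let} \quad
S_j = \sum_{l=0}^d \delta^{2l} \sum_{i \le j+l} |\nabla^i f|^2.
$$
The Sobolev embedding $H^d \subset L^\infty$, rescaled to a patch for
$B(y,\delta)$, gives
$$
M_j(x)^2 \lesssim \delta^{-d} \int_X (1 + |x-z|/\delta)^{-2d} S_j(z) \, d\mu(z).
$$
By Lemma \ref{lem3}, $\int \tau(x) (1 + |x-z|/\delta)^{-2d} \, d\mu(x) \lesssim
\delta^d$. Hence, using \eqref{bernstein},
\begin{equation} \label{maximal}
\int_X \tau M_j^2 \, d\mu \lesssim \int_X S_j \, d\mu \lesssim \|f\|_{(j)}^2.
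\end{equation}
On $B(x,K\delta\omega^{1/2})$ the derivatives of $f$ of order at most $j$ are
$\lesssim \omega^{d/2} M_j(x)$. The gradient of $R_x$ at $y$ is $\Pi_y(\nabla f(y)
- \nabla f(x))$. Integrating along paths therefore gives
$$
|f(r) - f(x)| \lesssim \delta \omega^{(d+1)/2} M_1(x), \qquad
|R_x(r)| \lesssim \delta^2 \omega^{(d+2)/2} M_2(x),
$$
$$
|R_x(r) - R_x(s)| \lesssim |r-s| \, \delta \omega^{(d+1)/2} M_2(x).
$$
Square these estimates and apply Lemma \ref{lem1} and \eqref{maximal}, noting that
$\tau \ge 1$.
\end{proof}

\subsection{Intermediate results}

Let $J : E \to L^2(\rho)$ denote restriction to the reference set. The first
estimate of Lemma \ref{lem4} and \eqref{bernstein} show that
\begin{equation} \label{Jbound}
\|Jf\|_\rho \lesssim \|f\| \quad \text{and} \quad \|PJf - f\| \lesssim \delta
\|f\|_{(1)} \quad \text{for} \quad f \in E.
\end{equation}
Proposition \ref{consistency} compares the two quadratic forms on $E$, and
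Proposition \ref{green} converts this into a comparison of resolvents.

\begin{proposition} \label{consistency}
For $f \in E$ and $g \in L^2(\rho)$,
\begin{align}
| a(Jf,g) - \langle (I+L) f, Pg \rangle | &\lesssim \delta \|f\|_{(2)} \|g\|_a,
\label{first} \\
\big| \|Jf\|_\rho^2 - \|f\|^2 \big| &\lesssim \delta^2 \|f\| \|f\|_{(2)},
\label{mass} \\
\big| \|Jf\|_a^2 - \|f\|_{(1)}^2 \big| &\lesssim \delta^2 \|f\|_{(2)}^2.
\label{energy}
\end{align}
\end{proposition}

\begin{proof}
Write $V = \nabla f(x)$. By the Neumann condition and \eqref{grad},
\begin{equation} \label{parts}
\langle Lf, Pg \rangle = \int_X V \cdot \nabla Pg \, d\mu = \frac{1}{\eps} \int_X
\Cov_x(V \cdot r, g) \, d\mu.
\end{equation}
Hence the difference in \eqref{first} equals
$$
\int_X \E_x \big[ (f(r) - f(x)) g(r) \big] \, d\mu + \frac{1}{\eps} \int_X
\Cov_x(R_x,g) \, d\mu,
$$
and \eqref{first} follows from Lemma \ref{lem4}.

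For \eqref{mass}, we use \eqref{grad} to write
$$
\E_x f(r)^2 - f(x)^2 = 2 f V \cdot \nabla \psi + 2 f \, \E_x R_x + \E_x |f(r) -
f(x)|^2.
$$
The first term integrates to $2 \int \psi (f Lf - |V|^2) \, d\mu$. Now apply
$|\psi| \le \delta^2$, Lemma \ref{lem4}, and $\|f\|_{(1)}^2 \le \|f\|
\|f\|_{(2)}$.

For \eqref{energy}, set
$$
H(x,r) = V \cdot (r-x) + 2 R_x(r) = 2f(r) - 2f(x) - V \cdot (r-x),
$$
so that $\Var_x f = \Cov_x(V \cdot r, H) + \Var_x R_x$. The last term is
controlled by Lemma \ref{lem4}. Differentiating in $x$ gives $\partial_V H =
-|V|^2 - \partial_V V \cdot (r-x)$, where $V$ is differentiated as a map into
$\mathbb{R}^D$. By \eqref{grad}, $\eps^{-1} \Cov_x(V \cdot r,H) = \partial_V(\E_x
H) - \E_x \partial_V H$. Integrating the first term by parts, we obtain the exact
formula
$$
\frac{1}{\eps} \int_X \Cov_x(V \cdot r, H) \, d\mu = \int_X |V|^2 \, d\mu + 2
\int_X Lf \, \E_x R_x \, d\mu + \int_X \big( (Lf) V + \partial_V V \big) \cdot
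(\bar r - x) \, d\mu.
$$
The middle term is $\mathcal{O}(\delta^2 \|f\|_{(2)}^2)$ by Lemma \ref{lem4}. In
the last term, the normal component of $\partial_V V$ is the second fundamental
form, which is $\mathcal{O}(|V|^2)$, and the normal component of $\bar r - x$ is
$\mathcal{O}(\delta^2)$ by \eqref{normal} and Lemma \ref{lem1}. The tangential
components contribute
$$
\int_X W \cdot \nabla \psi \, d\mu = -\int_X \psi \, \frac{\dv(qW)}{q} \, d\mu +
\int_{\partial X} \psi \, (W \cdot \mathbf{n}) \, q, \quad \text{where} \quad W =
(Lf) V + \tfrac{1}{2} \nabla |V|^2
$$
and $\mathbf{n}$ is the outward unit conormal. By Bochner's formula the third
derivatives of $f$ cancel:
$$
\frac{\dv(qW)}{q} = |\nabla^2 f|^2 - (Lf)^2 + (\operatorname{Ric} - \nabla^2 \log
q)(V,V).
$$
On $\partial X$ we have $V \cdot \mathbf{n} = 0$, so $W \cdot \mathbf{n} =
\partial_V V \cdot \mathbf{n} = -V \cdot \partial_V \mathbf{n} =
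\mathcal{O}(|V|^2)$. Since $|\psi| \le \delta^2$, the trace theorem shows that
both integrals are $\mathcal{O}(\delta^2 \|f\|_{H^2}^2)$. We have proved that
$\int \Gamma f \, d\mu = \int |\nabla f|^2 \, d\mu + \mathcal{O}(\delta^2
\|f\|_{(2)}^2)$, and adding \eqref{mass} gives \eqref{energy}.
\end{proof}

\begin{proposition} \label{green}
Let $T = (I+L)^{-1}$. Then $\|A^{-1} - J T J^*\| \lesssim \delta^2$ in the operator
norm on $L^2(\rho)$.
\end{proposition}

\begin{proof}
We first claim that
\begin{equation} \label{approx}
\|g - JQPg\|_\rho \lesssim \delta \|g\|_a \quad \text{for all} \quad g \in
L^2(\rho).
\end{equation}
Indeed, with $f = QPg$, write
$$
g(r) - f(r) = \big(g(r) - Pg(x)\big) + \big(Pg(x) - f(x)\big) + \big(f(x) -
f(r)\big)
$$
and take $L^2$ norms with respect to $d\pi_x(r) \, d\mu(x)$. The first term has
norm at most $\sqrt{\eps} \|g\|_a$, and the other two have norm $\lesssim \delta
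\|g\|_a$ by Lemmas \ref{lem3} and \ref{lem4}.

Now let $\|g\|_\rho = 1$, and set $f = T J^* g \in E$ and $e = A^{-1} g - Jf$. By
\eqref{Jbound}, $\|f\|_{(2)} = \|J^*g\| \lesssim 1$. Since $\langle (I+L)f, Pe
\rangle = \langle g, JQPe \rangle_\rho$, estimates \eqref{first} and
\eqref{approx} give
$$
\|e\|_a^2 = \langle g, e \rangle_\rho - a(Jf,e) = \langle g, e - JQPe \rangle_\rho
+ \mathcal{O}(\delta \|e\|_a) \lesssim \delta \|e\|_a.
$$
Thus $\|e\|_a \lesssim \delta$. On the other hand, $\langle g, Jf \rangle_\rho =
\|f\|_{(1)}^2 = \langle g, JTJ^* g \rangle_\rho$, so by \eqref{energy},
$$
\|e\|_a^2 = \langle g, A^{-1} g \rangle_\rho - 2 \langle g, Jf \rangle_\rho +
\|Jf\|_a^2 = \langle g, (A^{-1} - JTJ^*) g \rangle_\rho + \mathcal{O}(\delta^2).
$$
The result follows because $A^{-1} - JTJ^*$ is self-adjoint.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
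For a bounded positive semi-definite operator $S$, let $\alpha_0(S) \ge
\alpha_1(S) \ge \cdots$ be its min-max values, with $\alpha_k(S) = 0$ if $k$ is at
least the dimension of the space. These numbers are $1$-Lipschitz in $S$. With
$\theta(z) = \eps/(1+\eps-z)$ we have $(I+L_\eps)^{-1} = \theta(PP^*)$ and $A^{-1}
= \theta(P^*P)$. Since $PP^*$ and $P^*P$ have the same nonzero eigenvalues and
$\theta(0) \le \eps$,
\begin{equation} \label{swap}
|(1+\lambda_k^\eps)^{-1} - \alpha_k(A^{-1})| \le \eps.
\end{equation}
By Proposition \ref{green}, $\alpha_k(A^{-1})$ is within $\mathcal{O}(\delta^2)$ of
$\beta_k = \alpha_k(JTJ^*) = \alpha_k(T^{1/2} J^* J T^{1/2})$, which is the $k$-th
min-max value of $\|Jf\|_\rho^2 / \|f\|_{(1)}^2$ on $E$. Put $\Lambda = 1 +
\lambda_k$. To prove \eqref{main} we must show that $|\beta_k - \Lambda^{-1}|
\lesssim \delta^2$.

If $\Lambda > \delta^{-2}$, then $\beta_k = 0$ and the claim is clear. Suppose that
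$\Lambda \le \delta^{-2}$, and let $K$ be the constant in \eqref{mass}. On the span
of $\varphi_0,\ldots,\varphi_k$ we have $\|Jf\|_\rho^2 \ge (1 - K\delta^2\Lambda)
\|f\|^2$ and $\|f\|_{(1)}^2 \le \Lambda \|f\|^2$, so $\beta_k \ge \Lambda^{-1} -
K\delta^2$. If instead $f \in E$ is orthogonal to
$\varphi_0,\ldots,\varphi_{k-1}$, define $b \ge 0$ by $b^2 = \|f\|_{(1)}^2 -
\Lambda \|f\|^2$. On this subspace $0 \le I + L - \Lambda \le \delta^{-2}$, so
$\|f\|_{(2)} \le \Lambda \|f\| + b/\delta$. Therefore
\begin{align*}
\|Jf\|_\rho^2 &\le \|f\|^2 + K \delta^2 \Lambda \|f\|^2 + K \delta b \|f\| \\
&\le \|f\|^2 + \Lambda^{-1} b^2 + (K + K^2) \delta^2 \Lambda \|f\|^2
\le \big( \Lambda^{-1} + (K+K^2) \delta^2 \big) \|f\|_{(1)}^2.
\end{align*}
This gives the upper bound for $\beta_k$, and proves \eqref{main}.

Next, $(I+L_\eps)^{-1} - P A^{-1} P^* = (I - PP^*) \theta(PP^*)$ has norm at most
$\eps$. By Proposition \ref{green}, $P A^{-1} P^*$ is within
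$\mathcal{O}(\delta^2)$ of $SS^*$, where $S = PJT^{1/2}Q$. By \eqref{Jbound}, $\|S
- T^{1/2} Q\| \lesssim \delta$, and $\|T - TQ\| \le \delta^2$. The resolvent
estimate follows.

Finally, $|z^y - e^{-y(1-z)}| \le 1/y$ for $0 \le z \le 1$ and $y > 0$, so
\begin{equation} \label{power}
\|C_\eps^{t/\eps} - e^{-tL_\eps}\| \le \eps/t.
\end{equation}
Choose $F \in C_c^\infty(\mathbb{R})$ with $F(z) = e^{t - t/z}$ on $(0,1]$. Then
$e^{-tL} = F(T)$ and $e^{-tL_\eps} = F((I+L_\eps)^{-1})$. For bounded self-adjoint
operators $\|e^{iyS} - e^{iyS'}\| \le |y| \|S-S'\|$, so Fourier inversion gives
$\|F(S) - F(S')\| \lesssim_t \|S - S'\|$. This proves the last estimate.
\end{proof}

\subsection{Proof of Corollary \ref{cor1}}
\begin{proof}[Proof of Corollary \ref{cor1}]
We have $\min p_\eps \ge e^{-h^2/(2\eps)}$, and $\max p_\eps \lesssim N$ by
\eqref{sum}. This gives the upper bound for $\delta(\eps,\nu)$. The lower bound
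follows from Lemma \ref{lem1} applied to $\nu$, since $\dist(x,R)^2 \le
\E_x|r-x|^2$. For a maximal $\ell$-separated set and $\eps \le \ell^2$ we have $h
\le \ell \asymp m^{-1/d}$ and $N \lesssim 1$, so Theorem \ref{thm1} gives the
second claim. If $\nu$ is supported on $m$ points, then $\lambda_k^\eps = 1/\eps$
for all $k \ge m$. Comparing $k = m$ with $k \to \infty$ shows that the left hand
side of \eqref{main} is at least $\frac12 (1+\lambda_m)^{-1}$, which is $\asymp
m^{-2/d}$ by Weyl's law.
\end{proof}

\section{Proof of Theorem \ref{thm2}} \label{proofthm2}

\subsection{Notation}
Attach the index $j$ to the objects of Sections \ref{notation} and
\ref{existence} that belong to $(\eps_j,\nu_j)$, and write $L_j = (I -
C_j)/\eps_j$. We no longer assume that the resolution is small; Lemmas \ref{lem1}
and \ref{lem2} do not require it. By \eqref{grad} the functions $\psi_j$ are
uniformly Lipschitz, and $\max \psi_j = 0$. Hence every subsequence has a further
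subsequence along which $-\psi_j$ converges uniformly to a Lipschitz function $w
\ge 0$ with $\min w = 0$.

\subsection{Intermediate results}

\begin{proposition} \label{super}
Assume \textup{(iii)}, and let $w$ be such a limit. Then $\dv \nabla w \le K w$ in
the sense of distributions in the interior of $X$. Moreover, if $w(x_0) = 0$, then
$w(x) \le |x-x_0|^2/2$ for all $x \in X$.
\end{proposition}

\begin{proof}
By \eqref{power}, $e^{-tL_j} \to e^{-tL}$ strongly. The function $z \mapsto (1 -
t^{-1} \log z)^{-1}$ extends continuously to $[0,1]$, so $(I+L_j)^{-1} \to
(I+L)^{-1}$ strongly. Let $f$ be smooth with compact support in the interior of
$X$, and put $f_j = (I+L_j)^{-1}(I+L)f$. Then $f_j \to f$ and $L_j f_j \to Lf$.
The functions $g_j = P_j^* f_j$ satisfy $P_j g_j = f_j - \eps_j L_j f_j \to f$ and
$$
\int_X \Gamma_j g_j \, d\mu = \langle f_j, C_j L_j f_j \rangle \le \langle f_j, L_j
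f_j \rangle \to \int_X |\nabla f|^2 \, d\mu.
$$
Apply the Cauchy--Schwarz inequality to the identity \eqref{parts}, with $g = g_j$.
Its left hand side tends to $\int |\nabla f|^2 d\mu$, so
\begin{equation} \label{liminf}
\liminf_{j \to \infty} \int_X \nabla f \cdot (G_j - I) \nabla f \, d\mu \ge 0.
\end{equation}
Along a geodesic $\gamma''$ is normal to $X$. Therefore \eqref{curve},
\eqref{normal}, and the first estimate of Lemma \ref{lem1} give
$$
v \cdot (G_j - I) v \le \nabla^2 \psi_j(v,v) + K (\eps_j - \psi_j) |v|^2
$$
for tangent vectors $v$. Substitute this in \eqref{liminf} and pass to the limit
along the subsequence. We find that the tensor valued distribution $K w I -
\nabla^2 w$ is nonnegative on every test tensor of the form $q \, \nabla f \otimes
\nabla f$.

Let $\chi$ be a test function and let $x^{(1)},\ldots,x^{(D)}$ be the ambient
coordinates. The sum of $\nabla f \otimes \nabla f$ over the $2D$ functions $f =
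y^{-1} \chi \cos(y x^{(i)})$ and $f = y^{-1} \chi \sin(y x^{(i)})$ is $\chi^2 I + D
y^{-2} \nabla \chi \otimes \nabla \chi$. Letting $y \to \infty$ shows that $K d \, w
- \dv \nabla w$ is nonnegative on $q \chi^2$. Every nonnegative test function is a
limit in $C_c^\infty$ of functions $q\chi^2$, which proves the first claim.

For the second claim, $Z_j(x)/Z_j(x_0)$ is the mean of $k_{\eps_j}(x,r) /
k_{\eps_j}(x_0,r)$ under $\pi_{j,x_0}$. By Jensen's inequality,
$$
\psi_j(x) \ge \psi_j(x_0) + (x - x_0) \cdot (\bar r_j(x_0) - x_0) - |x-x_0|^2/2.
$$
Since $\psi_j(x_0) \to 0$ along the subsequence, Lemma \ref{lem1} gives $\bar
r_j(x_0) \to x_0$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}[Proof of Theorem \ref{thm2}]
Theorem \ref{thm1} shows that (i) implies (ii), and clearly (ii) implies (iii).
Assume (iii). By Lemma \ref{lem2}, $\delta(\eps_j,\nu_j)^2 \asymp \eps_j + \max
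|\psi_j|$ for large $j$, so it suffices to show that every limit $w$ vanishes
identically. We use Hopf's barrier argument.

Suppose that $w \not\equiv 0$. Then there is a small open geodesic ball in the
interior of $X$ on which $w > 0$, and whose boundary contains a zero $x_0$ of $w$.
Indeed, if $w$ has an interior zero, then by connectedness some interior zero is a
limit of points where $w > 0$, and we take the largest ball about such a nearby
point on which $w$ is positive. Otherwise we take an interior ball tangent to
$\partial X$ at a zero of $w$.

Let $\ell$ be the radius of this ball and $\varrho$ the distance to its center. For
large $y$, the function $b = e^{-y\varrho^2} - e^{-y\ell^2}$ satisfies $\dv \nabla b
\ge K b$ on the annulus $\ell/2 < \varrho < \ell$. For small $t > 0$ we have $w \ge
t b$ on the boundary of the annulus. By Proposition \ref{super} and the weak
maximum principle, $w \ge t b$ on the whole annulus. Hence $w$ grows at least
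linearly along the radius leaving $x_0$, which contradicts $w(x) \le |x-x_0|^2/2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor2}}
\begin{proof}[Proof of Corollary \ref{cor2}]
As $\eps \to 0$, $\eps \log p_\eps(x) \to -\dist(x,\operatorname{supp} \nu)^2/2$ for
each $x$. The convergence is uniform because these functions are uniformly
Lipschitz. Thus $\delta(\eps,\nu)^2 \to \max_X \dist(\cdot,\operatorname{supp}
\nu)^2/2$, and Theorem \ref{thm2} applies.
\end{proof}

\section{Proof of Theorem \ref{thm3}} \label{proofthm3}

\subsection{Notation}
Let $\sigma$ be the random measure obtained in Section \ref{existence} from $\nu$
and $\mu_n$, and let $\rho_n$, $a_n$, and $A_n$ be built from $\sigma$ and $\mu_n$.
In this section $\rho$, $a$, and $A$ are built from the \emph{same} $\sigma$ and
the population measure $\mu$. The results of Section \ref{proofthm1} apply to them,
because those results hold for every $\sigma$. It will therefore be unnecessary to
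compare the empirical and population normalizations.

\subsection{Intermediate results}

\begin{lemma} \label{lem5}
With probability at least $1 - n^{-2}$, for all sufficiently small $\ell$ with $n
\ell^d \ge \log n$ and all $F \in C^\infty(X)$,
$$
\left| \int_X F \, d(\mu_n - \mu) \right| \lesssim \eta_\ell \sum_{i \le d+2} \ell^i
\int_X |\nabla^i F| \, d\mu, \quad \text{where} \quad \eta_\ell = \left( \frac{\log
n}{n \ell^d} \right)^{1/2}.
$$
\end{lemma}

\begin{proof}
It suffices to consider dyadic $\ell$. For each such $\ell$, partition $X$ into
Borel sets $S \subset B(z,\ell)$, where $z$ ranges over a maximal $\ell$-separated
set. Choose a patch for each ball and rescale its cube to $[0,1]^d$. For $\xi \in
\mathbb{Z}^d$ let $e_{S,\xi}$ be the function that equals $e^{i \xi \cdot y}$ in the
rescaled coordinate $y$ on $S$, and vanishes off $S$. It is bounded by $1$ and has
second moment $\lesssim \ell^d$. Since $\eta_\ell \le 1$, Bernstein's inequality
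shows that for $t \ge 1$,
$$
\left| \int_X e_{S,\xi} \, d(\mu_n - \mu) \right| \le t (1+|\xi|) \eta_\ell \ell^d
$$
except with probability $4 n^{-ct(1+|\xi|)}$. There are $\lesssim n$ sets $S$ over
all scales. Hence, for a large constant $t$, all these inequalities hold with
probability at least $1 - n^{-2}$.

In each rescaled patch extend $F$ to a $2\pi$-periodic function with comparable
$W^{d+2,1}$ norm. Its Fourier coefficient at $\xi$ is at most
$$
K (1+|\xi|)^{-d-2} \ell^{-d} \sum_{i \le d+2} \ell^i \int_{B(z,K\ell)} |\nabla^i F|
\, d\mu
$$
in absolute value. Summing over $\xi$ and $S$ completes the proof.
\end{proof}

\noindent We work on this event. As before, we may assume that
$\delta(\eps,\nu)$ is small. Apply Lemma \ref{lem5} with $\ell = \sqrt{\eps}$ to
smooth bump functions above and below the indicator of a ball. Since
$\eta_{\sqrt{\eps}} \le \eta \le c$, this gives $\mu_n(B(x,\sqrt{\eps})) \asymp
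\eps^{d/2}$ for all $x \in X$. By Lemma \ref{lem2} we may then replace
$\delta(\eps,\nu)$ by $\delta = \delta(\eps,\sigma)$, which changes $\eta$ only by a
bounded factor.

\begin{proposition} \label{compare}
For all $g \in L^2(\rho)$,
$$
\big| \|g\|_{\rho_n}^2 - \|g\|_\rho^2 \big| \lesssim \eta \|g\|_\rho^2 \quad
\text{and} \quad |a_n(g,g) - a(g,g)| \lesssim (\eta + \eps) \, a(g,g).
$$
\end{proposition}

\begin{proof}
Normalize $\sigma$ so that $\max_X Z = 1$. Let $\ell = \eps/\delta$, so that
$\eta_\ell = \eta$, and for $z \in \mathbb{R}^D$ let $b_z(x) = k_\eps(x,z)/Z(x)$. We
claim that
\begin{equation} \label{relative}
\left| \int_X F \, d(\mu_n - \mu) \right| \lesssim \eta \int_X F \, d\mu \quad
\text{if} \quad F \in \{b_z, b_z^2\} \text{ and } \dist(z,X) \le \delta.
\end{equation}
The ambient gradient of $\log b_z$ is $(z - \bar r(x))/\eps$. Its derivatives of
order $i \ge 2$ are $-\eps^{-i}$ times cumulants of $\pi_x$, and these cumulants are
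$\mathcal{O}_i(\delta^i)$ on $X$ by Lemma \ref{lem1}. Hence
$$
\ell^i |\nabla^i F(x)| \lesssim (1 + |x-z|/\delta)^{d+2} F(x) \quad \text{for} \quad
i \le d+2.
$$
Where $|x-z| \le 5\delta$ the right hand side is $\lesssim F$. Elsewhere, $Z \ge
e^{-\delta^2/\eps}$ gives $F \le e^{-5\delta^2/\eps} e^{-|x-z|^2/(4\eps)}$, so by
\eqref{sum} this region contributes $\lesssim \eps^{d/2} e^{-5\delta^2/\eps}$ to the
integral. On the other hand, integrating over the ball of radius $\sqrt{\eps}$ about
a point of $X$ nearest to $z$ gives $\int F \, d\mu \gtrsim \eps^{d/2}
e^{-4\delta^2/\eps}$. Thus \eqref{relative} follows from Lemma \ref{lem5}.

The density of $\rho$ with respect to $\sigma$ is $\int b_r \, d\mu$, and likewise
for $\rho_n$, so \eqref{relative} gives the first estimate. For the second, write
$$
\int_X \Gamma g \, d\mu = \frac{1}{2\eps} \iint |g(r) - g(s)|^2 \left( \int_X b_r
b_s \, d\mu \right) d\sigma(r) \, d\sigma(s),
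$$
and likewise for $\mu_n$. Here $b_r b_s = e^{-|r-s|^2/(4\eps)} b_z^2$ with $z =
(r+s)/2$. Hence \eqref{relative} handles all pairs with $\dist(z,X) \le \delta$.
Taking the midpoint in a patch shows that $\dist(z,X) \lesssim |r-s|^2$, so the
remaining pairs satisfy $|r-s|^2 \gtrsim \delta$. For these pairs, since $\delta$ is
small,
$$
b_r b_s \le e^{(2\delta^2 - c\delta)/\eps} \le e^{-c/(2\sqrt{\eps})} \quad \text{on }
X.
$$
Moreover, $\sigma(X) \lesssim \eps^{-d/2}$ and $d\rho/d\sigma \gtrsim \eps^{d/2}$.
The remaining pairs therefore contribute at most $K \eps^{-d-1} e^{-c/(2\sqrt{\eps})}
\|g\|_\rho^2 \lesssim \eps \|g\|_\rho^2$ to either form.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}[Proof of Theorem \ref{thm3}]
The numbers $\alpha_k(A^{-1})$ are the min-max values of $\|g\|_\rho^2/a(g,g)$, and
similarly for $A_n$. By Proposition \ref{compare},
$$
\alpha_k(A_n^{-1}) = \big(1 + \mathcal{O}(\eta + \eps)\big) \, \alpha_k(A^{-1}).
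$$
The proof of Theorem \ref{thm1} gives $\alpha_k(A^{-1}) = (1+\lambda_k)^{-1} +
\mathcal{O}(\delta^2)$, and the argument for \eqref{swap} gives
$|(1+\hat\lambda_k)^{-1} - \alpha_k(A_n^{-1})| \le \eps$. Since $\eps \le \delta^2$,
the result follows.
\end{proof}

\section{Proof of Propositions \ref{prop1} and \ref{prop2}} \label{proofprops}

In this section all constants may depend on $k$. We write $\varphi = \varphi_k$,
$\Lambda = 1 + \lambda_k$, and $\hat\Lambda = 1 + \hat\lambda_k$.

\subsection{Proof of Proposition \ref{prop1}}
\begin{proof}[Proof of Proposition \ref{prop1}]
For small $\delta$ we have $\varphi \in E$. Polarizing \eqref{mass} gives $|\langle
(J^*J - I) f, f' \rangle| \lesssim \delta^2 \|f\|_{(2)} \|f'\|_{(2)}$ on $E$, so
$\|T (J^*J - I) \varphi\| \lesssim \delta^2$. By Proposition \ref{green} and
\eqref{mass},
\begin{equation} \label{quasi}
\|A^{-1} J\varphi - \Lambda^{-1} J\varphi\|_\rho \lesssim \delta^2 \quad \text{and}
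\quad \|J\varphi\|_\rho = 1 + \mathcal{O}(\delta^2).
\end{equation}
The function $g_k = \kappa_k^{-1/2} P^* \varphi_k^\eps$ is a unit eigenfunction of
$A^{-1}$. By Theorem \ref{thm1} its eigenvalue is simple, and the rest of the
spectrum of $A^{-1}$ is at distance $\gtrsim 1$ from $\Lambda^{-1}$. Hence, after a
choice of sign, $e = g_k - J\varphi$ satisfies $\|e\|_\rho \lesssim \delta^2$. Since
$\varphi_k^\eps = \kappa_k^{-1/2} P g_k$ and $\kappa_k = 1 - \mathcal{O}(\eps)$, the
second estimate follows from \eqref{Jbound}.

By \eqref{first},
$$
\|e\|_a^2 = (1+\lambda_k^\eps) \langle g_k, e \rangle_\rho - \Lambda \langle \varphi,
Pe \rangle + \mathcal{O}(\delta \|e\|_a) \lesssim \delta^2 + \delta \|e\|_a,
$$
so $\|e\|_a \lesssim \delta$. Let $R_x$ be the Taylor remainder of $\varphi$. By
\eqref{grad},
$$
|\nabla P g_k - G \nabla \varphi| = \eps^{-1} |\Pi_x \Cov_x(r, e + R_x)| \le
\tau^{1/2} \big( \eps^{-1} \Var_x(e + R_x) \big)^{1/2}.
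$$
The integral of the right hand side is $\mathcal{O}(\delta)$ by Lemmas \ref{lem3}
and \ref{lem4}. Since $\|G \nabla \varphi\|_{L^1} \lesssim \int \tau \, d\mu \lesssim
1$, the factor $\kappa_k^{-1/2}$ adds an error of only $\mathcal{O}(\eps)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}}
\begin{proof}[Proof of Proposition \ref{prop2}]
Use the notation of Section \ref{proofthm3}. For $g,g' \in L^2(\rho)$,
$$
a_n(A_n^{-1} g - A^{-1} g, g') = \langle g,g' \rangle_{\rho_n} - \langle g,g'
\rangle_\rho + (a - a_n)(A^{-1} g, g').
$$
Polarizing Proposition \ref{compare} and taking $g' = A_n^{-1} g - A^{-1} g$ gives
\begin{equation} \label{resolvents}
\|A_n^{-1} g - A^{-1} g\|_a \lesssim (\eta + \eps) \|g\|_\rho.
\end{equation}
Thus \eqref{quasi} holds for $A_n$ and $\rho_n$ with error $\delta^2 + \eta$. By
Theorem \ref{thm3}, the same spectral gap argument gives $\|\hat g_k -
J\varphi\|_{\rho_n} \lesssim \delta^2 + \eta$. The estimate for $\hat\varphi_k$
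follows, because $P$ is a contraction from $L^2(\rho_n)$ to $L^2(\mu_n)$ and
$|PJ\varphi - \varphi| \lesssim \delta$ on $X$ by Lemma \ref{lem1}.

For the last claim, let $g_k$ be the eigenfunction of $A$ from the preceding proof.
We have $\hat g_k = \hat\Lambda A_n^{-1} \hat g_k$ and $g_k = (1+\lambda_k^\eps)
A^{-1} g_k$, and $\|A^{-1} g\|_a \le \|g\|_\rho$ for all $g$. Therefore
\eqref{resolvents} and the estimates already proved give $\|\hat g_k - g_k\|_a
\lesssim \delta^2 + \eta$. Hence $\hat e = \hat g_k - J\varphi$ satisfies $\|\hat
e\|_a \lesssim \delta + \eta$. Since $A_n \hat g_k = \hat\Lambda \hat g_k$,
$$
a_n(J\varphi,J\varphi) - \hat\Lambda \|J\varphi\|_{\rho_n}^2 = a_n(\hat e,\hat e) -
\hat\Lambda \|\hat e\|_{\rho_n}^2 = \mathcal{O}(\delta^2 + \eta^2).
$$
Equivalently,
$$
(\hat\lambda_k - \lambda_k) \|J\varphi\|_{\rho_n}^2 = \int_X Y \, d\mu_n +
\mathcal{O}(\delta^2 + \eta^2), \quad \text{where} \quad Y(x) = \Gamma\varphi(x) -
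\lambda_k \E_x \varphi(r)^2.
$$
Because $\sigma$ and $\eps$ are fixed, $Y$ does not depend on the sample. By
\eqref{mass} and \eqref{energy}, $\int Y \, d\mu = \mathcal{O}(\delta^2)$. Moreover,
$|Y| \lesssim \tau \lesssim \delta^2/\eps$ and $\int \tau \, d\mu \lesssim 1$, so
$\int Y^2 \, d\mu \lesssim \delta^2/\eps$. Since $\|J\varphi\|_{\rho_n} \asymp 1$,
Chebyshev's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} M. Arroyo and M. Ortiz, \emph{Local maximum-entropy approximation
schemes: a seamless bridge between finite elements and meshfree methods},
Internat. J. Numer. Methods Engrg. 65 (2006), 2167--2202.

\bibitem{BLN} J. M. Borwein, A. S. Lewis, and R. D. Nussbaum, \emph{Entropy
minimization, DAD problems, and doubly stochastic kernels}, J. Funct. Anal. 123
(1994), 264--307.

\bibitem{BIK} D. Burago, S. Ivanov, and Y. Kurylev, \emph{A graph discretization of
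the Laplace--Beltrami operator}, J. Spectr. Theory 4 (2014), 675--714.

\bibitem{ChL} X. Cheng and B. Landa, \emph{Bi-stochastically normalized graph
Laplacian: convergence to manifold Laplacian and robustness to outlier noise},
arXiv:2206.11386.

\bibitem{CW} X. Cheng and N. Wu, \emph{Eigen-convergence of Gaussian kernelized
graph Laplacian by manifold heat interpolation}, Appl. Comput. Harmon. Anal. 61
(2022), 132--190.

\bibitem{CH} R. R. Coifman and M. J. Hirn, \emph{Bi-stochastic kernels via
asymmetric affinity functions}, Appl. Comput. Harmon. Anal. 35 (2013), 177--180.

\bibitem{CL} R. R. Coifman and S. Lafon, \emph{Diffusion maps}, Appl. Comput.
Harmon. Anal. 21 (2006), 5--30.

\bibitem{DN} J. Droniou and N. Nataraj, \emph{Improved $L^2$ estimate for gradient
schemes and super-convergence of the TPFA finite volume scheme}, arXiv:1602.07359.

\bibitem{EGH} R. Eymard, T. Gallou\"et, and R. Herbin, \emph{Finite volume
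methods}, Handbook of Numerical Analysis, Vol. VII, North-Holland, 2000, 713--1020.

\bibitem{KS} P. Knopp and R. Sinkhorn, \emph{A note concerning simultaneous
integral equations}, Canad. J. Math. 20 (1968), 855--861.

\bibitem{KHC} D. Kushnir, A. Haddad, and R. R. Coifman, \emph{Anisotropic diffusion
on sub-manifolds with application to Earth structure classification}, Appl. Comput.
Harmon. Anal. 32 (2012), 280--294.

\bibitem{LHC} W. Liu, J. He, and S.-F. Chang, \emph{Large graph construction for
scalable semi-supervised learning}, Proceedings of the 27th International
Conference on Machine Learning, 2010.

\bibitem{MC} N. F. Marshall and R. R. Coifman, \emph{Manifold learning with
bi-stochastic kernels}, arXiv:1711.06711.

\bibitem{Pe} J. Peetre, \emph{On spaces of Triebel--Lizorkin type}, Ark. Mat. 13
(1975), 123--130.

\bibitem{SW} C. Shen and H.-T. Wu, \emph{Scalability and robustness of spectral
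embedding: landmark diffusion is all you need}, arXiv:2001.00801.

\bibitem{WR} C. L. Wormell and S. Reich, \emph{Spectral convergence of diffusion
maps: improved error bounds and an alternative normalization}, SIAM J. Numer. Anal.
59 (2021), 1687--1734.

\bibitem{YWWT} S.-Y. Yeh, Y.-A. Wu, H.-T. Wu, and M.-P. Tsui, \emph{Accelerate
vector diffusion maps by landmarks}, arXiv:2603.21247.

\end{thebibliography}

\end{document}
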